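# The Complexity of Exact Multinomial Tests with a Fixed Number of Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

This work examines how far the $\mathcal O(n^{(m-1)/2})$ runtime of Resin's algorithm for exact multinomial tests can be lowered. Here $n$ is the sample size, the number $m$ of categories is fixed, and the counts and a rational null hypothesis are given in binary. For the chi-square, log-likelihood ratio and probability mass statistics, computing the $p$-value to within $1/n$ is shown to be #P-hard under randomized reductions with only three categories. With four categories, the same holds for deciding whether the test rejects at a fixed level such as $0.05$.

The lower bound cannot be raised to any power of $n$ for the first two statistics. For every fixed $m$ and $\varepsilon>0$, and inputs and outputs of $\mathcal O(\log n)$ digits, their $p$-values can be computed with $\mathcal O(n^\varepsilon)$ bit operations. The probability mass test needs $\mathcal O(n^\varepsilon)$ operations if comparing two probabilities counts as one operation, and $\mathcal O(n^{1/2+\varepsilon})$ bit operations otherwise. These algorithms build on a recent algorithm for constraint satisfaction and are not practical.

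## 1 Introduction

An exact multinomial $p$-value is a sum over the $\mathcal O(n^{m-1})$ samples of size $n$ with $m$ categories. Several ways of shortening this sum are known. Baglivo et al. (1992) and Keich and Nagarajan (2006) use Fourier transforms, and Bejerano et al. (2004) use branch and bound. Resin (2023) showed that a ball of $\mathcal O(n^{(m-1)/2})$ samples suffices if the $p$-value exceeds a fixed threshold.

The best previous bounds I know of are due to Abraham (2026). They are $\mathcal O(n^{(m-2)/2})$ and $\mathcal O(n^{\lceil m/2\rceil/2}\log n)$ arithmetic operations, together with a numerically exact method of exponent $4/3$ for $m=5$. Abraham also shows that, under the $k$-SUM hypothesis, the second exponent is optimal for even $m$ if the statistic may be an arbitrary sum $\sum_j g_j(x_j)$. That lower bound does not cover the particular statistics in common use. For these, it leaves open whether the exponent has to grow with $m$, and even whether a runtime polynomial in $\log n$ is possible for fixed $m$. Both questions are addressed in this work.

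The lower bound rests on the observation that, for a suitable null hypothesis with three categories, the boundary of an acceptance region follows a prescribed parabola very closely near one of its tips. Lattice points on a parabola solve a quadratic congruence, and such congruences can encode subset sums (Manders and Adleman, 1978). If the sample size is chosen at random, the rest of the boundary is unlikely to pass close to any lattice point. The difference of two $p$-values then counts the solutions of a subset sum problem. Section 3 turns this into a proof of #P-hardness under randomized reductions. The $p$-values involved can be placed in any fixed interval, so discarding small $p$-values does not help.

Section 4 shows that the exponent can nevertheless be made arbitrarily small for every fixed $m$, where for the probability mass test a comparison of two probabilities is counted as one operation. The starting point is the algorithm for ring constraint satisfaction problems of Gaspers (2026), which generalizes the recent refutations of the Exponential Time Hypothesis. It is used to sum over regions defined by polynomials. The log-likelihood ratio and probability mass statistics are not polynomials, and approximating them misclassifies samples that nearly tie with the observation. The main step is to prove, by means of a theorem of Habegger (2018), that there are few enough such samples to treat them one at a time.

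## 2 A Short Review of Exact Tests and Their Cost

The notation follows Resin (2023). The sample space is $\Omega_{m,n}=\{y\in\mathbb N_0^m\mid y_1+\dots+y_m=n\}$, and a null hypothesis $\pi$ with positive entries has the probability mass function (pmf)
$$f(y)=n!\prod_{j=1}^m\frac{\pi_j^{y_j}}{y_j!}=\frac{1}{w_n(n)}\prod_{j=1}^m w_{n\pi_j}(y_j),\qquad w_\lambda(k)=e^{-\lambda}\frac{\lambda^k}{k!}. \tag{1}$$
Throughout, $T$ is one of the *chi-square*, *log-likelihood ratio* and *probability mass* statistics
$$T^{\chi^2}(y)=\sum_j\frac{y_j^2}{n\pi_j}-n,\qquad T^G(y)=2\sum_j y_j\log\frac{y_j}{n\pi_j},\qquad T^{\mathbb P}(y)=-2\log\frac{f(y)}{\bar f(n\pi)},$$
where $\bar f$ extends $f$ by means of the Gamma function. The $p$-value of an observation $x$ is
$$p_T(x,\pi)=\sum_{y:\,T(y)\ge T(x)}f(y),$$
and the test rejects at level $\alpha$ if $p_T(x,\pi)\le\alpha$.

An input consists of $x$ and a rational $\pi$, both written in binary. The $p$-value may be a fraction with more than $n$ digits, so it is requested up to an absolute error $2^{-D}$. No tolerance is allowed in the condition $T(y)\ge T(x)$. The letter $\ell$ denotes $D$ plus the length of the input. Archimedes' constant is written $\tilde\pi$, and $\mathrm e(t)=\exp(2\tilde\pi it)$.

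The problem *#Subset Sum* asks how many subsets of $N$ given positive integers $a_1,\dots,a_N<2^b$ have a given positive sum $a_0<2^b$. The standard reduction (Cormen et al., 2009, Section 34.5.5) turns a 3-CNF formula with $k$ clauses into an instance with $N,b=\mathcal O(k)$ and preserves the number of solutions. In particular, the problem is #P-hard.

## 3 A Lower Bound via Lattice Points on a Parabola

The following theorem is proven at the end of this section.

**Theorem 1.** *Let $T\in\{T^{\chi^2},T^G,T^{\mathbb P}\}$.*

*a) Fix $m\ge3$ and a nonempty open interval $J\subset(0,1)$. Computing $p_T(x,\pi)$ to within $1/n$, for inputs with $p_T(x,\pi)\in J$, is #P-hard under randomized polynomial-time Turing reductions.*

*b) Fix $m\ge4$ and a rational $\alpha\in(0,1)$. Deciding whether $p_T(x,\pi)\le\alpha$ is #P-hard under such reductions.*

*In both cases, an instance of #Subset Sum is solved with probability at least $2/3$ by queries of length $\mathcal O(\log n)$ with $\log n=\mathcal O(N(b+\log N))$. Part a) uses two queries.*

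A formula with $k$ clauses thus leads to $\log n=\mathcal O(k^2)$, which gives the following consequence.

**Corollary 2.** *Neither problem in Theorem 1 can be solved in time polynomial in $\ell$, unless every function in #P can be computed in randomized polynomial time. If one of them can be solved in time $\exp((\log n)^{1/2-\varepsilon})\,\ell^{\mathcal O(1)}$ with $0<\varepsilon<1/2$, then the satisfying assignments of a 3-CNF formula with $k$ clauses can be counted in randomized time $2^{\mathcal O(k^{1-2\varepsilon})}$.*

For comparison, the bound of Gaspers (2026) for this counting problem is $2^{\mathcal O(k/\sqrt{\log k})}$.

### 3.1 Encoding subset sums

The next lemma adapts the construction of Manders and Adleman (1978). The modification places the roots to be counted between two known roots, which will serve as observations.

**Lemma 3.** *Consider an instance of #Subset Sum with $S$ solutions, and let $M>a_0+\dots+a_N+2$ be a power of $3$. One can compute in polynomial time positive integers $\beta,H,H'$ and a rational $U\ge M$ such that*
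$$\beta\ge5^{N+3}M,\qquad \log\beta=\mathcal O(N\log(NM)),\qquad H\le\beta/M,$$
*and the integer solutions of $u^2\equiv H^2\pmod\beta$ with $|u|<50U$ are as follows. For each of them, $|u|/U$ is within $0.02$ of one of the numbers $2,4,6,8$, called its class. Class $8$ consists of $\pm H$, class $4$ consists of $\pm H'$, and class $6$ has $2S$ elements.*

*Proof.* Put $a_{N+1}=-a_0$ and $a_{N+2}=0$. Choose $a_{N+3}\in\{a_0+1,a_0+2\}$ such that $a_1+\dots+a_{N+3}$ is not divisible by $3$. For $E\subseteq\{1,\dots,N+3\}$, the sum $\sum_{j\in E}a_j$ has absolute value less than $M$. Hence it is divisible by $M$ precisely if $E$ is one of
$$\emptyset,\qquad E_0\cup\{N+1\},\qquad\{N+2\},\qquad E_0\cup\{N+1,N+2\}, \tag{2}$$
where $E_0$ solves the given instance.

Take the first $N+3$ primes greater than $3$, and let $P_j$ be the least power of the $j$-th one that exceeds $10^4(N+3)M$. Set $K=\prod_jP_j$, $U=K/100$ and $\beta=KM$. Define targets $z_1=\dots=z_N=0$ and $(z_{N+1},z_{N+2},z_{N+3})=(U,2U,5U)$.

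Among any $2M$ consecutive integers $k$, two satisfy $kK/P_j\equiv a_j\pmod M$. They differ by $M$, so one of them is coprime to $P_j$. Thus one can find multiples $\theta_j$ of $K/P_j$, coprime to $P_j$, with
$$\theta_j\equiv a_j\pmod M,\qquad 0\le\theta_j-z_j\le 2MK/P_j.$$
The deviations $\theta_j-z_j$ add up to at most $0.02U$. Let $H=\sum_j\theta_j$ and $H'=H-2\theta_{N+2}$. The size bounds follow.

The number $H$ is a unit modulo each of the odd prime powers $P_j$ and $M$. Therefore $u^2\equiv H^2\pmod\beta$ holds if and only if $u\equiv\pm H$ modulo each of them, with independent signs. Since $H\equiv\theta_j\pmod{P_j}$ and $H<K/2$, the conditions modulo the $P_j$ say, for $|u|<K/2=50U$, that $u=H-2\sum_{j\in E}\theta_j$ for a unique set $E$. The condition modulo $M$ says that $E$ or its complement is listed in (2), and passing to the complement changes the sign of $u$. The four types in (2) give the classes $8,6,4,2$, in this order. ∎

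### 3.2 Choosing the null hypothesis

In the rest of this section, $M$ is taken to be the least admissible power of $3$ above a sufficiently large constant. Implied constants do not depend on the instance, and $o(1)$ denotes a quantity that tends to zero uniformly as $M\to\infty$.

Fix rationals $0<t_1<t_2$ such that $e^{-t/4}\in J$ for all $t\in[t_1,t_2]$. Let
$$A=\beta^{18},\qquad\tau=\frac{\beta}{2A},$$
and draw an integer $B$ uniformly from $[t_1\tau^{-2},t_2\tau^{-2}]$. Set $n=A+2B$, so that $n\asymp B\asymp\beta^{34}$, and
$$\pi\propto\Big(A+\delta,\ \frac{B+\delta}{1+\tau},\ B+\delta\Big),$$
where $\delta=1/2$ for $T^{\mathbb P}$ and $\delta=0$ otherwise. Samples are written as
$$y(u,v)=(A+u,\ B+v,\ B-u-v).$$

For integers $Z\ge1$ and $s\ge-Z$, let $g_Z(s)$ be
$$\frac{s^2}{Z},\qquad 2(Z+s)\log\Big(1+\frac sZ\Big)-2s,\qquad 2\log\frac{(Z+s)!}{Z!}-2s\log\Big(Z+\frac12\Big)$$
for $T^{\chi^2}$, $T^G$ and $T^{\mathbb P}$, respectively. Substitution shows that, up to a positive factor and an additive constant, $T(y(u,v))$ equals
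$$\Delta_B(u,v)=g_A(u)+\rho\,g_B(v)+g_B(-u-v)+2\tau'v-\frac{H^2}{A}.$$
Here $(\rho,\tau')=(1+\tau,\tau)$ for $T^{\chi^2}$, and $(\rho,\tau')=(1,\log(1+\tau))$ otherwise. As checked in Appendix A, there is a constant $c>0$ such that
$$g_Z(s)\ge c\min(s^2/Z,|s|), \tag{3}$$
and, for $|s|\le Z/2$,
$$g_Z(s)=\frac{s^2}{Z}+\mathcal O\Big(\frac{|s|^3}{Z^2}\Big),\qquad g_Z(s)-g_{Z+1}(s)\ge c\,\frac{s^2}{Z^2}. \tag{4}$$

Approximating short arcs by parabolas is a classical device in lattice point theory (see Huxley, 1996). The next lemma shows that here a single parabola accounts for all samples in a thin shell around an entire level curve. Let $W=\beta^4/A^2$ and $q=v^2+(u+v)^2$, and note that $q\ge(u^2+v^2)/3$.

**Lemma 4.**

*a) With probability $1-\mathcal O(\beta^{-1/2})$, every sample with $0\le\Delta_B(u,v)\le W$ lies on the parabola $u^2+\beta v=H^2$.*

*b) If a sample on this parabola satisfies $|u|\le H$ or $\Delta_B(u,v)\le W$, then $B\Delta_B(u,v)=(1+o(1))\,q$.*

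*Proof.* If $\Delta_B(u,v)\le W$, then $g_A(u)+g_B(v)\le(\beta|v|+2\beta^2)/A$. By (3), this first gives $|v|=\mathcal O(\tau B)$, so that the right side is bounded. A second use of (3) then yields
$$|v|\le CA/\beta,\qquad u^2\le C(\beta|v|+\beta^2) \tag{5}$$
for a constant $C\ge1$ that does not depend on $B$. In the range (5), the estimates (4) apply and $(|u|+|v|)/B=\mathcal O(\tau)$. Hence
$$A\Delta_B(u,v)=(u^2+\beta v-H^2)+(1+\mathcal O(\tau))\frac ABq+\mathcal O\Big(\frac{|u|^3+\beta^2|v|}{A}\Big), \tag{6}$$
where $A/B\asymp\beta^2/A$.

a) Suppose first that $0\le\Delta_B(u,v)\le W$ and $|v|\le\beta^6$. Then $u=\mathcal O(\beta^{7/2})$ by (5). The left side of (6) and the last two terms on the right are $\mathcal O(\beta^{-4})$. The integer $u^2+\beta v-H^2$ is therefore zero.

Now fix a pair $(u,v)$ satisfying (5) with $|v|>\beta^6$. By (4), $\Delta_B(u,v)$ decreases by at least a constant times $v^2\tau^4$ whenever $B$ increases by one. It therefore lies in $[0,W]$ for at most $1+\mathcal O(Wv^{-2}\tau^{-4})$ values of $B$. The number of possible values of $B$ is of order $\tau^{-2}$, so this event has probability
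$$\mathcal O(\tau^2+Wv^{-2}\tau^{-2})=\mathcal O(\beta^2/v^2).$$
For each $v$, (5) leaves $\mathcal O(\sqrt{\beta|v|})$ values of $u$. The probability that the event occurs for some pair is thus
$$\mathcal O\Big(\beta^{5/2}\sum_{|v|>\beta^6}|v|^{-3/2}\Big)=\mathcal O(\beta^{-1/2}).$$

b) Either assumption implies (5). On the parabola, $|u|^3\le\beta^2|u|+\beta|uv|$, so the last term of (6) is $\mathcal O(q^{-1/2}+\beta^{-1})$ times $Aq/B$. By Lemma 3, $|u|\ge U\ge M$, and so this factor is $o(1)$. ∎

### 3.3 Reading off the number of solutions

*Proof of Theorem 1.* First add two copies of $a'=a_0+\dots+a_N+1$ to the instance, and replace the target by $a_0+a'$. Every solution uses exactly one copy. Thus the new instance has $S=2S_0$ solutions, where $S_0$ is the number sought. Apply the construction above to the new instance.

a) Let $m=3$, and let $x$ and $x'$ be the samples on the parabola with $u=H$ and $u=H'$, respectively. On the parabola, $|u|\le H$ implies $0\le v\le H/M$ and hence $q=(1+o(1))u^2$, whereas $|u|\ge50U$ implies $q>800U^2$. By Lemma 4 b), the statistic increases from one class to the next, and
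$$0<\Delta_B(x')<\Delta_B(x)=(1+o(1))H^2/B\le W.$$
Moreover, all samples on the parabola with $|u|\ge50U$ are more extreme than $x$.

Consider the set $Y=\{y\mid T(x')\le T(y)<T(x)\}$. In the event of Lemma 4 a), it consists of $x'$, the $2S$ samples of class $6$, and possibly one or both of the samples with $u=-H$ and $u=-H'$. Hence $S_0=\lfloor|Y|/4\rfloor$.

The expected counts are
$$n\pi_1=A+\mathcal O(\beta),\qquad n\pi_2=B-(\tfrac12+o(1))B\tau,\qquad n\pi_3=B+(\tfrac12+o(1))B\tau.$$
By Taylor expansion and Stirling's formula, all three statistics therefore take the value $B\tau^2/2+o(1)$ at $x$, $x'$ and $y(0,0)$. Since all expected counts tend to infinity, the null distribution of $T$ tends to $\chi^2_2$ (for $T^{\mathbb P}$, see Resin, 2023, Appendix A). Both $p$-values thus equal $\exp(-B\tau^2/4)+o(1)$ and lie in $J$.

Stirling's formula also gives
$$f_0:=f(y(0,0))=\frac{1+\mathcal O(1/A)}{2\tilde\pi}\sqrt{\frac{n}{AB^2}}\ e^{-T^G(y(0,0))/2}\asymp\beta^{-26},$$
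so $f_0$ can be computed with relative error $\mathcal O(1/A)$ in polynomial time. For $y\in Y$, the ratio $f(y)/f_0$ is a product of $\mathcal O(\beta)$ factors of the form $1+\mathcal O(\beta/A)$. As $|Y|\le\beta$, it follows that
$$\frac{p_T(x',\pi)-p_T(x,\pi)}{f_0}=|Y|+\mathcal O(\beta^3/A).$$
Errors of size $\mathcal O(1/n)$ in the $p$-values change the left side by $\mathcal O(\beta^{-8})$. Rounding therefore recovers $|Y|$, and hence $S_0$.

For $m>3$, append $m-3$ equally likely categories with total probability $\sigma>0$ and observed counts zero, and multiply the other probabilities by $1-\sigma$. This preserves the order of the samples that have no counts in the new categories. The choice $\sigma=n^{-2}$ changes each $p$-value by at most $1/n$, which proves a).

b) Append categories in the same way, now with $\sigma\le s_0/n$ for a small rational constant $s_0$. Suppose that $J\subset(\alpha/2,\alpha)$. Then $B\tau^2$, and with it the statistic of the extended observation for $T^{\chi^2}$ and $T^G$, is bounded in terms of $\alpha$. If $s_0$ is small enough in terms of $\alpha$, every sample with a count in a new category is more extreme than the observation, for the following reasons.

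- Its chi-square statistic is at least $(1-s_0)^2/s_0$.
- With $\lambda_j$ denoting the expected counts, $T^G$ is the sum of the nonnegative terms $2(y_j\log(y_j/\lambda_j)-y_j+\lambda_j)$. One of them is at least $2\log(1/s_0)-2$.
- In (1), the new categories contribute at most $s_0$ times as much as they do for the observation. For the three old categories, $|x_j-\lambda_j|=\mathcal O(\sqrt{\lambda_j})$, so $w_{\lambda_j}(x_j)$ is within a constant factor of the maximum of $w_{\lambda_j}$.

Consequently, if $p$ is the original $p$-value of $x$ or $x'$, the extended one is $1-(1-\sigma)^n(1-p)$. Choose $J$ so close to $\alpha$ that $(1-p)e^{-s_0}<1-\alpha$ for all $p\in J$. The extended test then rejects if and only if $\sigma\le\sigma^*$, where $\sigma^*\in(0,s_0/n)$ solves
$$(1-\sigma^*)^n(1-p)=1-\alpha.$$
Bisection with $\mathcal O(\log n)$ queries determines $\sigma^*$ to within $n^{-2}$, and hence $p$ to within $\mathcal O(1/n)$. The argument for a) now applies. ∎

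## 4 Exact $p$-Values without Enumeration

The following theorem limits how much Corollary 2 can be strengthened. It requires no threshold on the $p$-value and is uniform in the null hypothesis.

**Theorem 5.** *Fix $m$ and $\varepsilon>0$. There are a constant $c$ and a deterministic algorithm that computes $p_T(x,\pi)$ to within $2^{-D}$ at the following cost.*

*a) For $T^{\chi^2}$ and $T^G$, it uses $\mathcal O(n^\varepsilon\ell^c)$ bit operations.*

*b) For $T^{\mathbb P}$, it uses $\mathcal O(n^\varepsilon\ell^c)$ bit operations and $\mathcal O(n^\varepsilon)$ exact comparisons between two values of $f$. Including the comparisons, it uses $\mathcal O(n^{1/2+\varepsilon}\ell^c)$ bit operations.*

The proof is given in Section 4.4. Throughout this section, $n$ may be assumed to exceed any given constant.

### 4.1 Summing over polynomial regions

An instance of *Ring CSP* consists of variables with finite domains and of constraints. Each constraint is a function of some of the variables with values in a commutative ring. The *partition function* is the sum, over all assignments, of the product of the constraints. The *width* of a constraint is the binary logarithm of the number of assignments to its variables.

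**Theorem 6** (Gaspers, 2026, Theorem 1). *For every $\eta>0$ there is a constant $C_\eta$ such that the partition function can be computed with $C_\eta^{\,w}\,2^{\eta L}$ operations, where $w$ is the largest width and $L$ is the sum of the widths. A ring operation or an evaluation of a constraint counts as one operation.*

To apply this theorem, a polynomial equation in numbers of $h$ bits has to be checked by narrow constraints whose widths add up to only $\mathcal O(h)$. This is achieved by evaluation at small integers, as in the multiplication method of Toom (1963).

**Lemma 7.** *Fix $m,d\in\mathbb N$ and $\varepsilon>0$. Let $Y\subseteq\{0,\dots,n\}^m$ be defined by at most $d$ inequalities $Q_i(y)\ge0$, where the $Q_i$ are integer polynomials of degree at most $d$ with coefficients bounded by $n^d$. For rational $\xi$, the sum $\sum_{y\in Y}\mathrm e(\xi\cdot y)$ can be computed to within $2^{-D}$ in time $n^\varepsilon$ times a polynomial in $D$ and the length of $\xi$. In particular, $|Y|$ can be computed in time $\mathcal O(n^\varepsilon)$.*

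*Proof.* Include the polynomials $n-y_j$ among the $Q_i$, and let $P(y,s)=\sum_i(Q_i(y)-s_i)^2$. For a suitable $h\asymp\log n$, the elements of $Y$ correspond bijectively to the zeros $u=(y,s)$ of $P$ in $\{0,\dots,2^h-1\}^k$. Here $k$ is a constant, and $|P|<2^{gh}$ on this box for a constant $g\in\mathbb N$. Extend $\xi$ by zeros.

Let $K$ be a constant to be chosen below, and round $h$ up to a multiple of $K^2$. The constant $g$ can be taken independent of $K$. With $R=2^{h/K^2}$ and $X=R^K$, write
$$u_j=\sum_{a,b=0}^{K-1}u_{jab}X^aR^b,\qquad 0\le u_{jab}<R.$$
For $l=1,\dots,E$, where $E=(g+1)K$, define
$$v_{jlb}=\sum_{a=0}^{K-1}u_{jab}\,l^a\in\{0,\dots,KE^KR\}. \tag{7}$$
Since $X\equiv l\pmod{X-l}$, one has $u_j\equiv\sum_bv_{jlb}R^b\pmod{X-l}$. The least common multiple of the $E$ moduli is at least
$$\prod_l(X-l)\Big/\prod_{l<l'}(l'-l),$$
which exceeds $X^{gK}=2^{gh}$ for large $n$. Hence $P(u)=0$ if and only if
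$$P\Big(\sum_bv_{1lb}R^b,\dots,\sum_bv_{klb}R^b\Big)\equiv0\pmod{X-l} \tag{8}$$
for every $l$.

Take the $u_{jab}$ and $v_{jlb}$ as variables. For each $l$, the indicator of (8) is a constraint. For each pair $(j,b)$, a further constraint has the value $\mathrm e(\xi_jR^b\sum_au_{jab}X^a)$ if (7) holds for all $l$, and zero otherwise. The partition function is the required sum.

There are $\mathcal O(K)$ constraints, each involving $\mathcal O(K)$ variables of $h/K^2+\mathcal O_K(1)$ bits. Thus
$$w=\mathcal O(h/K)+\mathcal O_K(1),\qquad L=\mathcal O(h)+\mathcal O_K(1),$$
where only the terms marked with $K$ have constants depending on $K$. Choose first $\eta$ such that $2^{\eta L}=\mathcal O(n^{\varepsilon/3})$, and then $K$ such that $C_\eta^{\,w}=\mathcal O(n^{\varepsilon/3})$.

Finally, round the values of the $kK$ weighted constraints to Gaussian integer multiples of $2^{-D'}$, where $D'=D+\mathcal O(\log n)$. This changes the sum by $\mathcal O_K(n^m2^{-D'})\le2^{-D}$. After scaling, the partition function is a Gaussian integer with $\mathcal O_K(D')$ bits. It can therefore be computed in $\mathbb Z[i]$ modulo a power of two of that length, where each operation takes polynomial time. ∎

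The pmf is brought into the required form by the following lemma, which is proven in Appendix B.

**Lemma 8.** *Fix $m$, and let $\Lambda\in\mathbb N$. There are a box $I$ with sides of length $\mathcal O(\sqrt{n\Lambda}+\Lambda)$ and a linear combination $\hat f$ of $\mathcal O(\Lambda^m)$ functions $\mathrm e(\xi\cdot y)$, with rational $\xi$ and coefficients of size $\mathcal O(\sqrt n)$, such that*
$$|f(y)-\mathbf 1_I(y)\hat f(y)|=\mathcal O(\sqrt n\,e^{-\Lambda})\qquad\text{for all }y\in\Omega_{m,n}.$$
*These data can be computed in time polynomial in $\ell$, $\Lambda$ and the number of digits required.*

### 4.2 Counting near ties

Let $\varphi(y)=y\log y$ for $T^G$ and $\varphi(y)=\log\Gamma(y+1)$ for $T^{\mathbb P}$, with $\varphi(0)=0$, and put $\Phi(y)=\sum_j\varphi(y_j)$. In both cases,
$$\tfrac12\big(T(y)-T(x)\big)=\Phi(y)-\Phi(x)-\sum_j(y_j-x_j)\log\pi_j. \tag{9}$$

**Proposition 9.** *For every $m$ and $\varepsilon>0$ there are $\kappa\in\mathbb N$ and $C>0$ with the following property. For all $n\ge2$, $a_0\in\mathbb R$ and $a\in[-n,n]^m$, at most $Cn^\varepsilon$ points $y\in\{0,\dots,n\}^m$ satisfy*
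$$|\Phi(y)+a\cdot y+a_0|\le n^{-\kappa}. \tag{10}$$

The proof uses a variant of the counting theorem of Pila and Wilkie (2006). The *height* of a rational point is the largest absolute value of a numerator or denominator of its coordinates in lowest terms.

**Theorem 10** (Habegger, 2018, Theorem 4). *Let $Z\subseteq\mathbb R^k\times\mathbb R^l$ be closed and definable in a polynomially bounded o-minimal structure, with bounded projection to $\mathbb R^k$. Suppose that no fiber $Z_\omega\subseteq\mathbb R^l$ contains a connected semialgebraic set of positive dimension. For every $\eta>0$ there are $C,\lambda>0$ such that, for all $\omega$ and $h>1$, at most $Ch^\eta$ rational points of height at most $h$ have distance less than $h^{-\lambda}$ from $Z_\omega$ in the maximum norm.*

The structure used here is $\mathbb R_{\mathcal G}$ of van den Dries and Speissegger (2000). It is o-minimal and polynomially bounded. It defines the logarithm on $[1,2]$ and the Stirling remainder
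$$r(y)=\log\Gamma(y+1)-(y+\tfrac12)\log y+y-\tfrac12\log(2\tilde\pi),\qquad y\ge1.$$
The condition on the fibers comes from the next lemma.

**Lemma 11.** *The graph of $\Phi$ over $(0,\infty)^m$ contains no semialgebraic set of positive dimension.*

*Proof.* Otherwise the graph contains a real analytic arc $(y(t),z(t))$ whose coordinates are algebraic functions of $t$, with $y$ nonconstant. These coordinates extend to meromorphic functions on a compact connected Riemann surface $\mathcal C$.

For $T^{\mathbb P}$, the function $1/\Gamma$ is entire. The identity $e^z\prod_j\Gamma(y_j+1)^{-1}=1$ therefore extends from the arc to all of $\mathcal C$, except for the finitely many poles of the coordinates. A nonconstant $y_j$ takes every complex value, so it equals a negative integer at some point outside this finite set. There the left side vanishes, a contradiction.

For $T^G$, continue the identity $\sum_jy_j\log y_j=z$ along a loop that runs to a point $P\in\mathcal C$, circles it once and returns. This adds $2\tilde\pi i\operatorname{ord}_P(y_j)$ to $\log y_j$, and so
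$$\sum_j\operatorname{ord}_P(y_j)\,y_j\equiv0\qquad\text{for every }P\in\mathcal C.$$
Choose $t_0$ with $c=y'(t_0)\neq0$. Differentiation gives $\sum_jc_j\operatorname{ord}_P(y_j)=0$ for every $P$. The function $\sum_jc_j\log|y_j|$ thus extends harmonically to all of $\mathcal C$, and is constant. But its derivative along the arc at $t_0$ is $\sum_jc_j^2/y_j(t_0)>0$. ∎

The last step parallels the uniqueness argument for log-linear models of Birch (1963).

One difficulty remains. When the counts have very different orders of magnitude, the rescaled graphs degenerate to sets containing line segments, and Theorem 10 does not apply. This is avoided by shrinking each graph to a point as it degenerates.

*Proof of Proposition 9.* By treating each support separately, it suffices to count points with positive coordinates. These are covered by $\mathcal O(\log^mn)$ boxes of the form $y_j=z_j/s_j$ with $z\in[1,2]^m$, where each $s_j\in[1/n,1]$ is a power of $1/2$.

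On $[0,1]\times[1,2]$, define
$$\psi(s,z)=z\log z\quad\text{for }T^G,\qquad\psi(s,z)=(z+s/2)\log z+s\,r(z/s)\quad\text{for }T^{\mathbb P},$$
where the last term is zero at $s=0$. The function $\psi$ is continuous and definable in $\mathbb R_{\mathcal G}$. For $s>0$, the difference $\varphi(z/s)-\psi(s,z)/s$ is affine in $z$.

Let $\omega=(\sigma,s,b,c)$ range over the compact subset of $[0,1]^{1+2m}\times[-1,1]^{m+1}$ on which $b_js_j=\sigma$ for all $j$. Set
$$F_\omega(z)=\sum_jb_j\psi(s_j,z_j)+c_0+\sum_jc_jz_j,\qquad Z_\omega=\{\sigma\cdot(z,F_\omega(z))\mid z\in[1,2]^m\}.$$
The family $Z$ with these fibers is compact and definable. If $\sigma=0$, the fiber is a single point. If $\sigma>0$, it is the image of a part of the graph of $\Phi$ under an invertible affine map. By Lemma 11, Theorem 10 applies. Use it with $\eta=\varepsilon/5$, and let $\kappa=\lceil4\lambda\rceil$.

Now fix one of the boxes, and take $\sigma=n^{-3}$. If (10) has a solution, then $a_0=\mathcal O(n^2)$. Hence
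$$\sigma\big(\Phi(y)+a\cdot y+a_0\big)=F_\omega(z)$$
for a parameter $\omega$ with $b_j=\sigma/s_j\le1$ and $c_j=\mathcal O(1/n)$, which is admissible for large $n$. Distinct solutions of (10) in the box give distinct rational points $\sigma\cdot(z,0)$. These have height at most $n^4$ and distance less than $n^{-4\lambda}$ from $Z_\omega$. There are $\mathcal O(n^{4\varepsilon/5})$ such points, and summing over the boxes completes the proof. ∎

### 4.3 Assembling the $p$-value

If $\ell>n$, full enumeration with integer arithmetic takes time polynomial in $\ell$. Assume therefore that $\ell\le n$, so that $|\log\pi_j|\le n$. Apply Lemma 8 with $\Lambda=D+\mathcal O(\log n)$ large enough that its error bound, multiplied by $|\Omega_{m,n}|$, is at most $2^{-D-1}$. It remains to sum $\hat f$, to within $2^{-D-1}$, over the samples $y\in I$ with $T(y)\ge T(x)$.

For $T^{\chi^2}$, this condition reads $\sum_j(y_j^2-x_j^2)/\pi_j\ge0$. Given $w\in\mathbb Q^m$ and $k\in\mathbb N$, the algorithm of Frank and Tardos (1987) finds in polynomial time an integer vector $\bar w$ with entries bounded by $2^{4m^3}k^{m(m+2)}$, such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for all integer $z$ with $\|z\|_1<k$. With $w_j=1/\pi_j$ and $k=2n^2+1$, the condition becomes a quadratic inequality with integer coefficients of size $n^{\mathcal O(1)}$. Lemma 7 then gives the sum.

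For the other two statistics, let $\eta=\varepsilon/(m+2)$, which may be assumed rational, and take $\kappa$ from Proposition 9 with exponent $\eta$. Let $\nu=\lceil n^\eta\rceil$. Partition $\{0,\dots,n\}$ into $\{0\}$ and $\mathcal O(\nu\log n)$ intervals $[a,a+\lfloor a/\nu\rfloor]$, truncating the last one.

For $k\ge2$ and $y\ge1$, one has $\varphi^{(k)}(y)=\mathcal O_k(y^{1-k})$. The Taylor polynomial of degree $d$ at $a$ therefore approximates $\varphi$ on its interval with error $\mathcal O_d(n\nu^{-d-1})$. Choose a constant $d$ with $\eta(d+1)\ge\kappa+2$. The Taylor coefficients and the other constants in (9) can be computed to $\mathcal O(\log n)$ digits in polynomial time, using Stirling's series in the case of $T^{\mathbb P}$. Round them to multiples of $n^{-\gamma}$ for a large constant $\gamma\in\mathbb N$. For each product of $m$ intervals, called a *cell*, this gives an integer polynomial $Q$ of bounded degree, with coefficients of size $n^{\mathcal O(1)}$, such that
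$$\big|n^{-\gamma}Q(y)-(T(y)-T(x))\big|\le n^{-\kappa} \tag{11}$$
for all samples in the cell.

> **Algorithm 1.** Compute $p_T(x,\pi)$ to within $2^{-D}$ for $T\in\{T^G,T^{\mathbb P}\}$.
>
> 1. Compute $I$ and $\hat f$. If $T=T^{\mathbb P}$ and $x\notin I$, return $0$.
> 2. In each cell, use Lemma 7 to sum $\hat f$ over the samples in $I$ with $Q(y)>n^{\gamma-\kappa}$.
> 3. In each cell, list the samples in $I$ with $|Q(y)|\le n^{\gamma-\kappa}$. To do so, bisect the cell repeatedly, count such samples in each part by Lemma 7, and discard the parts that contain none.
> 4. For each listed sample, decide exactly whether $T(y)\ge T(x)$. If so, add $\hat f(y)$.
> 5. Return the real part of the total.

### 4.4 Correctness and runtime

*Proof of Theorem 5.* The chi-square case was settled above. If Algorithm 1 stops in step 1, then $p_T(x,\pi)\le|\Omega_{m,n}|f(x)\le2^{-D}$ by Lemma 8. Otherwise, (11) shows that the samples in step 2 satisfy $T(y)>T(x)$, and that those with $Q(y)<-n^{\gamma-\kappa}$ satisfy $T(y)<T(x)$. Every sample in $I$ is thus classified correctly. Computing each contribution to $\mathcal O(\Lambda)$ digits gives the required accuracy.

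There are $\mathcal O(n^{m\eta}\log^mn)$ cells, and each use of Lemma 7 with exponent $\eta$ costs $n^\eta\ell^{\mathcal O(1)}$. By (9) and (11), every listed sample satisfies (10), with $a$ and $a_0$ independent of the cell. Hence $\mathcal O(n^\eta)$ samples are listed in total, and each requires $\mathcal O(\log n)$ counts. Apart from the $\mathcal O(n^\eta)$ comparisons in step 4, the cost is $n^\varepsilon\ell^{\mathcal O(1)}$.

For $T^G$, the difference (9) is a linear form in at most $3m$ logarithms of rationals of $\mathcal O(\ell)$ bits, with integer coefficients bounded by $n$. By Baker and Wüstholz (1993), such a form is either zero or at least $\exp(-C_m\ell^{3m}\log n)$ in absolute value. Its sign can therefore be found in time polynomial in $\ell$, which proves a).

For $T^{\mathbb P}$, both $x$ and $y$ lie in $I$. After cancellation, $f(y)/f(x)$ is a quotient of two products of $\mathcal O(\sqrt{n\Lambda}+\Lambda)$ integers of $\mathcal O(\ell)$ bits. With product trees and fast multiplication, these products are computed and compared in time $\sqrt n\,\ell^{\mathcal O(1)}$. This proves b). ∎

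## 5 Concluding Remarks

For a fixed number of categories, the runtime exponent of exact multinomial tests can be lowered from $(m-1)/2$ to any positive number, provided that comparisons have unit cost in the case of the probability mass test. A runtime polynomial in the length of the input is impossible from three categories on, unless #P admits randomized polynomial-time algorithms.

For the chi-square and log-likelihood ratio statistics, three is the least number of categories at which this hardness appears. If $m=2$, the samples less extreme than the observation form an interval, which can be found by bisection using the comparisons above. The sum of $\hat f$ over an interval consists of geometric series, so the $p$-value is obtained in time polynomial in $\ell$.

Both results are asymptotic. The hard instances have very large samples and specially chosen null hypotheses, and they do not obstruct approximating a $p$-value to a few decimal places. The constants in Theorem 5 are far too large for practical use, and the proof gives no explicit value of $\kappa$.

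A gap remains between $\exp((\log n)^{1/2-\varepsilon})$ in Corollary 2 and $n^\varepsilon$ in Theorem 5. It is also left open whether the reduction can be made deterministic, whether the decision at a fixed level is hard for $m=3$, and whether the factor $\sqrt n$ in the bit complexity of the probability mass test can be removed.

## Appendix A Proof of the Estimates (3) and (4)

For $T^{\chi^2}$ the estimates are immediate. For $T^G$ and $T^{\mathbb P}$, respectively, and $k\ge0$,
$$g_Z(\pm k)=2\int_0^k\Big|\log\Big(1\pm\frac tZ\Big)\Big|\,dt,\qquad g_Z(\pm k)=2\sum_{i=1}^k\Big|\log\Big(1\pm\frac{i-1/2}{Z+1/2}\Big)\Big|.$$
The inequality $|\log(1\pm z)|\ge\min(z,1)\log2$ gives (3).

The first part of (4) follows from $|\log(1\pm z)|=z+\mathcal O(z^2)$ for $0\le z\le1/2$. For $T^{\mathbb P}$, one also uses $2\sum_{i\le k}(i-1/2)=k^2$ and $k^2\le k^3$.

The derivative of $|\log(1\pm t/Z)|$ with respect to $Z$ is $-t/(Z(Z\pm t))$, which is at most $-2t/(3Z^2)$ for $0\le t\le Z/2$. Integrating or summing over $t$ gives the second part of (4). ∎

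## Appendix B Proof of Lemma 8

Fix $\lambda\in(0,n]$. Let $R$ be an integer with $0\le R-4\sqrt{\lambda\Lambda}-4\Lambda\le2$, and let $I_\lambda$ consist of the $M=2R+1$ integers within distance $R$ of $\lfloor\lambda\rfloor$. By Bernstein's inequality, the mass of $w_\lambda$ outside $I_\lambda$ is at most
$$2\exp\Big(-\frac{R^2}{2\lambda+2R/3}\Big)\le2e^{-\Lambda}.$$
With $w_\lambda$ equal to zero at negative integers, discrete Fourier inversion gives
$$\sum_{l\in\mathbb Z}w_\lambda(y+lM)=\frac1M\sum_{|k|\le R}\exp\big(\lambda(\mathrm e(k/M)-1)\big)\,\mathrm e(-ky/M).$$
For $y\in I_\lambda$, the left side is within $2e^{-\Lambda}$ of $w_\lambda(y)$.

The $k$-th term on the right has modulus
$$\exp\big(-2\lambda\sin^2(\tilde\pi k/M)\big)\le\exp(-8\lambda k^2/M^2).$$
Omitting the terms with $8\lambda k^2>\Lambda M^2$ therefore causes an error of at most $e^{-\Lambda}$. Only $\mathcal O(\Lambda)$ terms remain, because $M=\mathcal O(\Lambda)$ if $\lambda\le\Lambda$, and $M=\mathcal O(\sqrt{\lambda\Lambda})$ otherwise.

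Let $I=\prod_jI_{n\pi_j}$, and obtain $\hat f$ by substituting the truncated sums for the factors $w_{n\pi_j}$ in (1). Since these factors are at most one and $1/w_n(n)=\mathcal O(\sqrt n)$, the error bound holds both inside and outside $I$. The number $w_n(n)$ can be computed to any required precision by the same formula, with $\lambda=y=n$ and a larger $\Lambda$. ∎
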